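# How Much Adaptation Can Benign Overfitting Tolerate in Gradient-Based Meta Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees of benign overfitting in gradient-based meta learning assume a weak inner loop: one small gradient step for MAML, or a large proximal weight for iMAML. We determine how far this restriction can be relaxed in few-shot meta linear regression with $M$ tasks. For MAML with $N_{\rm tr}\ge3$ shots, the minimum-norm initialization is benign on every benign covariance **if and only if** the step size times the number of inner steps is $o(M^{2/N_{\rm tr}}\log M)$. Beyond this threshold the excess risk can grow exponentially, even when all tasks are identical. For iMAML, the critical proximal weight is $1/M$, up to a factor $\log^2M$, for every $N_{\rm tr}\ge2$. Finally, every non-expansive spectral inner loop is safe when the spectral tail of the covariance has mass $\omega(1/M)$. This scale is also tight up to logarithms.

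## 1 Introduction

MAML [1] and iMAML [2] learn an initialization from which an inner loop adapts to a new task. An overparameterized model can drive the meta training loss to zero, fitting the label noise in the process. Chen, Lu and Chen [3] gave spectral conditions under which this overfitting is benign in meta linear regression. Their Corollary 1 transfers benign overfitting from ordinary regression to one-step MAML with step size $\alpha\le1/(3\lambda_1)$, and to iMAML with weight $\gamma\ge\lambda_1$. Here $\lambda_1$ is the top eigenvalue of the feature covariance.

In these ranges, the population inner loop shrinks the initial error by at most a constant factor. In practice one takes many steps, or lowers $\gamma$, in order to shrink it much further. This leads to our question:

> *How strong can the inner loop be before benign overfitting is lost?*

The answer depends on the number of tasks, and it is different for the two methods.

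### 1.1 Prior art

**Benign overfitting.** Bartlett et al. [4] and Tsigler and Bartlett [5] characterize benign overfitting in linear regression. We use their observation that the spectral tail acts as a ridge penalty on the leading coordinates. Recent work shows that heterogeneous designs can create additional risk peaks [6, 7]. In our lower bounds the data are identically distributed, and the heterogeneity is produced by the inner loop.

**Meta learning.** The population MAML solution gives more weight to tasks on which adaptation is slow [8, 9]. Empirically, few-shot learners are sensitive to rare bad training sets [10]. Saunshi et al. [11] prove lower bounds that hold for every initialization. Ours concern the gap between the learned initialization and the best one.

**Generalization of meta learning.** The closest work is [3]. Bernacchia [12] and Ju et al. [13] also analyze interpolating one-step MAML. Huang et al. [14] give upper and lower bounds for one-step MAML trained by SGD. Bai et al. [15] obtain precise rates for iMAML with isotropic features, a weight of constant order, and more tasks than parameters. To our knowledge, no earlier result locates the strength of adaptation at which benign overfitting ends.

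### 1.2 This work

**Technical challenges.**

- **T1)** Under strong adaptation, the population risk is dominated by training sets too rare to occur among $M$ tasks. The empirical weight matrices therefore do not concentrate.
- **T2)** The inner loop can amplify the training noise by an unbounded factor.
- **T3)** A matching upper bound must cover every benign spectrum, including those with nearly $M$ leading eigenvalues at different scales.

**Contributions.** Normalize $\lambda_1=1$, and let $L$ be the number of inner steps.

- **C1)** We find the exact threshold for multi-step MAML. It decreases as the number of shots grows.
- **C2)** We find the threshold for iMAML up to logarithms. Its exponent does not depend on the number of shots.
- **C3)** We identify the tail mass that removes the restriction on the inner loop.

| Method | Range in [3] | Benign (this work) | Counterexample (this work) |
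|---|---|---|---|
| MAML, $N_{\rm tr}\ge3$ | $L=1,\ \alpha\le1/3$ | $\alpha L=o(M^{2/N_{\rm tr}}\log M)$ | otherwise |
| iMAML, $N_{\rm tr}\ge2$ | $\gamma\ge1$ | $\gamma\gg1/M$ | $\gamma\ll1/(M\log^2M)$ |

## 2 Problem Formulation and Methods

**Problem setup.** We observe $M$ i.i.d. tasks. Each provides $\nu:=N_{\rm tr}\ge2$ training samples and $N_{\rm va}\ge1$ validation samples, which are i.i.d. given the task. The total $N=\nu+N_{\rm va}$ is fixed, and the dimension satisfies $d>MN$. For an inner loop $\mathcal A$, the meta training and meta testing objectives are
$$
\mathcal L(\theta)=\frac1M\sum_{m=1}^M\|y_m^{\rm va}-X_m^{\rm va}\mathcal A(\theta,\mathcal D_m^{\rm tr})\|^2,
\qquad
\mathcal R(\theta)=\mathbb E\big(y-x^\top\mathcal A(\theta,\mathcal D^{\rm tr})\big)^2 .
$$
In $\mathcal R$, the $\nu$ training samples and the pair $(x,y)$ come from a new task, as in [3, Eq. (2)]. We study the minimum-norm minimizer $\hat\theta$ of $\mathcal L$. Put $\mathcal R^\star=\min\mathcal R$, and let $\mathcal E=\mathcal R(\hat\theta)-\mathcal R^\star$ be the excess risk.

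**Methods.** Let $\hat Q=X^{{\rm tr}\top}X^{\rm tr}/\nu$ and $K=X^{\rm tr}X^{{\rm tr}\top}$. As in spectral regularization [16], we describe an inner loop by a *filter*. This is a function $h$ with $h(0)=1$ and $0\le h\le1$ on the spectrum of $\hat Q$, almost surely. It defines
$$
\mathcal A(\theta,\mathcal D^{\rm tr})=\theta+\Gamma(y^{\rm tr}-X^{\rm tr}\theta),\qquad
\Gamma=X^{{\rm tr}\top}K^{-1}\big(I-h(K/\nu)\big).
$$
Write $H=I-\Gamma X^{\rm tr}=h(\hat Q)$. Each of the two methods has an *adaptation time* $\tau$.

- **iMAML** has $h(\mu)=\gamma/(\gamma+\mu)$ and $\tau=1/\gamma$.
- **MAML** refers to any filter with $e^{-2\tau\mu}\le h(\mu)\le e^{-\tau\mu}$. This includes gradient flow for time $\tau$ on $\|y^{\rm tr}-X^{\rm tr}\theta\|^2/(2\nu)$. It also includes $L$ gradient steps of size $\alpha$, with $\tau=\alpha L$, on problems where $\alpha\|\hat Q\|\le1/2$ almost surely.

## 3 Main Results: The Limits of Benign Adaptation

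### 3.1 Meta linear regression setting

**Assumption 1 (Features).** We have $x_j=\sqrt{\lambda_j}z_j$, where $1=\lambda_1\ge\dots\ge\lambda_d>0$ and $\mathbb Ez_j^2=1$. Given the task, the $z_j$ are independent, symmetric and log-concave. Their variances lie in $[1/\rho,\rho]$, and their sub-Gaussian norms are at most $\rho$.

Gaussian and uniform coordinates both qualify. Write $Q=\operatorname{diag}(\lambda_j)$, and let $Q_m$ be the covariance of task $m$.

**Assumption 2 (Labels).** On task $m$, $y=x^\top\theta_m^\star+\epsilon$. The noise is i.i.d., centered, independent of everything else, and has variance $\sigma^2>0$. The parameter $\theta_m^\star$ has mean $\bar\theta$ and covariance $(R^2/d)I$. It is independent of the features and of their task-specific law.

Put $s^2=\sigma^2+(\|\bar\theta\|^2+R^2)\operatorname{Tr}Q$. Constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on $N$ and $\rho$ unless indicated otherwise.

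Let $X_m$ stack the training rows of task $m$ above its validation rows, and let $X,y$ stack all tasks. Define
$$
S_m=[-X_m^{\rm va}\Gamma_m,\ I],\qquad U_m=(S_mS_m^\top)^{-1/2}S_m,\qquad U=\operatorname{diag}[U_m].
$$
The rows of $U$ are orthonormal.

**Proposition 1 (Empirical and population solutions).** *The matrix $W=\mathbb E[HQ_mH]$ is diagonal, with entries denoted $w_j$. With $a=1+\mathbb E\operatorname{Tr}(\Gamma^\top Q_m\Gamma)$,*
$$
\hat\theta=(UX)^\top(UXX^\top U^\top)^{-1}Uy,\qquad
\mathcal E=\sum_jw_j(\hat\theta_j-\bar\theta_j)^2,\qquad
\mathcal R^\star=\sigma^2a+\tfrac{R^2}{d}\operatorname{Tr}W .
$$

For $k<d$, the *tail mass* and the effective ranks of [4] are
$$
T=\sum_{j>k}\lambda_j,\qquad r_k=\frac T{\lambda_{k+1}},\qquad R_k=\frac{T^2}{\sum_{j>k}\lambda_j^2}.
$$
Fix a sufficiently large constant $C_0=C_0(N,\rho)$, and let $k^*=\min\{k:r_k\ge C_0M\}$.

**Definition 1.** A sequence of problems indexed by $M$ is *benign* if $s^2/\sigma^2$ is bounded and $r_0/M$, $k^*/M$ and $M/R_{k^*}$ tend to zero. A sequence of inner loops *preserves benign overfitting* if $\mathcal E/\mathcal R^\star\to0$ in probability on every benign sequence. For discrete gradient steps, we range only over problems with $\alpha\|\hat Q\|\le1/2$ almost surely.

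The three limits are the condition of [3, 4] for $Q$. Dividing by $\mathcal R^\star$ discounts the noise amplification that no initialization can avoid. For bounded $\tau$ we have $\sigma^2\le\mathcal R^\star=O(s^2)$, so the normalization then changes nothing.

### 3.2 Main results

**Theorem 1 (Excess risk bound).** *For each $\delta\in(0,1)$ there are constants $C_\delta,M_\delta$ with the following property. Suppose $M\ge M_\delta$, $k\le M/C_0$ and $r_k\ge C_0M$. Let $\Psi$ be any applicable quantity among*

- *(a) $\Psi=1+1/T$, for every filter;*
- *(b) $\Psi=1+1/\gamma$, for iMAML;*
- *(c) $\Psi=(1+\tau)\exp(C_\delta\,\tau M^{-2/\nu})$, for MAML.*

*If $\Psi\le M$, then with probability at least $1-\delta$,*
$$
\frac{\mathcal E}{\mathcal R^\star}\le C_\delta\,\frac{s^2}{\sigma^2}\left(\frac{k+\log M}{M}+\frac M{R_k}+\frac\Psi M\right).
$$

Both lower bounds use the following family.

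**Example 1 (Identical spiked tasks).** For a fixed $p\ge1$ and $0<T\le1$, let
$$Q=\operatorname{diag}\big(I_p,\ (T/M^2)I_{M^2}\big).$$
On all tasks, the $z_j$ are i.i.d. standard Gaussian, or i.i.d. uniform on $[-\sqrt3,\sqrt3]$. The noise is Gaussian, and $\theta_m^\star=\bar\theta$ with $\|\bar\theta\|\le\sigma$. For large $M$ we have $r_0\le p+1$, $k^*=p$ and $R_p=M^2$. Hence the sequence is benign for every choice of $T$.

**Theorem 2 (Lower bound for MAML).** *Let $\nu\ge3$, $t>0$ and $\delta\in(0,1)$. There are $c_*,C_*>0$, depending only on $t,\delta,N$, such that the following holds for all large $M$. Suppose $u:=\tau M^{-2/\nu}\ge1$. In Example 1 with $p=1$ and $T\le M^{-2}e^{-C_*u}$,*
$$
\mathcal R^\star\le C\sigma^2,\qquad
\mathbb P\Big(\mathcal E\ge c_*\,\sigma^2M^{-2}e^{tu}\Big)\ge e^{-Ct^{\nu/2}}-\delta .
$$

**Theorem 3 (Lower bound for iMAML).** *Let $\delta\in(0,1)$, let $M$ be large, and let $\gamma\le1/M$. In Example 1 with $p=\nu-1$ and $T\le M\gamma^2$,*
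$$
\mathcal R^\star\le C\sigma^2\log(1/\gamma),\qquad
\mathbb P\Big(\mathcal E\ge\frac{c_\delta\,\sigma^2}{\gamma M\log M}\Big)\ge1-\delta .
$$

**Corollary 1 (Hyperparameters that preserve benign overfitting).**

1. *Let $\nu\ge3$. MAML with gradient flow, or with steps of size $\alpha\le1/12$, preserves benign overfitting **if and only if** $\tau=o(M^{2/\nu}\log M)$. If $\tau/(M^{2/\nu}\log M)\to\infty$, then $\mathcal E/\mathcal R^\star\to\infty$ in probability on some benign sequence.*
2. *iMAML preserves benign overfitting if $\gamma M\to\infty$. If $\gamma M\log^2M\to0$, then $\mathcal E/\mathcal R^\star\to\infty$ in probability on some benign sequence.*
3. *On a benign sequence whose tail mass at $k^*$ satisfies $MT\to\infty$, every sequence of filters has $\mathcal E/\mathcal R^\star\to0$ in probability. This can fail when $T=1/(M\log^5M)$.*

### 3.3 Examples and discussion

**Where the threshold comes from.** The following picture is heuristic. With one spike, MAML multiplies the initial error by about $e^{-\tau q}$, where $q=\hat Q_{11}$. Since $\mathbb P(q\le x)\asymp x^{\nu/2}$, the test risk gives this error a weight of order $\tau^{-\nu/2}$. The smallest $q$ among $M$ tasks is about $M^{-2/\nu}$, so the meta training loss gives it an exponentially small weight. The interpolator therefore moves the initialization far away to fit the noise, and it pays for this on test tasks where adaptation is slow.

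A similar gap between sample and population means is familiar for sums of random exponentials [17]. More shots make slow tasks rarer, which explains why they lower the threshold.

**The failure is due to meta training.** In Theorem 2 the inner loop is non-expansive, the tasks are identical, and the best initialization has risk $O(\sigma^2)$. By Theorem 1(c), the same data are benign for every bounded adaptation time.

**Effective ranks are not sufficient.** Take $\gamma=M^{-2}$ and $T=\gamma^2$ in Theorem 3. The weight matrix $Q(I+Q/\gamma)^{-2}$ used in [3] has $r_0=O(1)$, $k^*=p$ and $R_p=M^2$, and the heterogeneity is zero. The bound in [3, Theorem 1] thus tends to zero, whereas $\mathcal E\ge c_\delta\sigma^2M/\log M$ with probability at least $1-\delta$. So that bound cannot hold for all $\gamma$ under the finite-shot objective [3, Eq. (2)]. The supplement of [3] passes to infinitely many adaptation samples at test time, and our examples make no claim about that limit.

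## 4 Proof Outline

Call $\{1,\dots,k\}$ the *head* and the remaining coordinates the *tail*, and put $B=UX_{\rm head}$. Lemmas 1–5 assume $k\le M/C_0$, $r_k\ge C_0M$ and $M$ large.

**Lemma 1 (The tail as a ridge penalty).** *On an event $\mathcal G_1$ of probability at least $1-4e^{-M}$, we have $X_{\rm tail}X_{\rm tail}^\top\asymp TI$, and $\|Xv\|^2\lesssim M\|v\|_Q^2$ for all $v$ supported on the head. On this event, $\Delta_j=\mathbb E[(\hat\theta_j-\bar\theta_j)^2\mid X]$ satisfies $\sum_j\Delta_j\lesssim s^2M/T$ and*
$$
\Delta_j\lesssim s^2\big[(TI+B^\top B)^{-1}\big]_{jj}\quad(j\le k),\qquad
\Delta_j\lesssim(\Pi\bar\theta)_j^2+\frac{s^2\|Xe_j\|^2}{T^2}\quad(j>k),
$$
*where $\Pi$ is the orthogonal projector onto $\ker(UX)$.*

The next lemma says that the inner loop can hide at most $\nu$ coordinates from meta training. In case (a), let ${\rm top}=\{j\le\min(k,\nu)\}$. In cases (b) and (c), keep only those $j$ that also satisfy $\tau\lambda_j>1$. Let ${\rm mid}$ be the rest of the head. With $x_m$ the first validation input of task $m$, define
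$$
g_m=\frac{H_mx_m}{\sqrt{1+\|\Gamma_m^\top x_m\|^2}},\qquad
\Sigma=\sum_{m=1}^Mg_{m,\rm top}\,g_{m,\rm top}^\top .
$$

**Lemma 2 (Middle coordinates).** *With probability at least $1-Ce^{-cM}$, $B^\top B\succeq c\operatorname{diag}(\Sigma,\,MQ_{\rm mid})$.*

**Lemma 3 (Top coordinates).** *With probability at least $1-\delta$, $\Sigma\succeq\phi I$, where*
$$
\phi=cM\gamma^2\ \text{ for iMAML},\qquad
\phi=c\min\{\tau^{-1},M\tau^{-2}\}\,e^{-C_\delta\tau M^{-2/\nu}}\ \text{ for MAML}.
$$

These bounds must be combined with the test weights $w_j$. For the test task, let $\Omega=\{\|\Gamma\|^2\le C_1\Psi\}$ with $C_1$ a large constant. Put $w_j'=\mathbb E[\|He_j\|^2_{Q_m}1_\Omega]$.

**Lemma 4 (Leaving one task out).** *For every $\phi>0$,*
$$\sum_{j\in\rm top}w_j'\,\mathbb E\big[(\phi I+\Sigma)^{-1}\big]_{jj}\lesssim\frac{\Psi+1/\phi}M .$$

**Lemma 5 (Test weights).** *If $\Psi\le M$, then for all $c_j\ge0$,*
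$$\sum_j\frac{w_j'}{\lambda_j}c_j\lesssim a\Big(\sum_jc_j+\log M\cdot\max_jc_j\Big).$$

Lemma 4 gains a factor $1/M$ without any concentration of $\Sigma$, which is what makes the MAML threshold exact. For the lower bounds we need a converse to Lemma 1.

**Lemma 6 (Variance from below).** *In Example 1, take $k=p$. Let $\mathcal F\subseteq\mathcal G_1$ be an event determined by $X$ on which $cTI\preceq B^\top B\preceq\Lambda I$. Then*
$$\mathbb P\Big(\mathcal E\ge c'\delta^2\sigma^2\max_{j\le p}w_j/\Lambda\Big)\ge\mathbb P(\mathcal F)-\delta .$$

## 5 Conclusions and Limitations

In the few-shot regime, the hyperparameter range of [3] can be enlarged by a power of the number of tasks. The exponent is $2/N_{\rm tr}$ for MAML and $1$ for iMAML, and neither can be improved.

Our upper bound assumes that $N$ is fixed and that the task covariances are comparable and share eigenvectors. Its constants depend on the confidence level. The threshold for iMAML is determined only up to $\log^2M$, and the critical tail mass only up to $\log^5M$. We leave these logarithms and the case of growing $N$ open.

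---

# Supplementary Material

## A Notations

We write $\|v\|_Q^2=v^\top Qv$. For matrices, $\asymp$ refers to the positive semidefinite order. For a single task we drop the index $m$ and write $X^{\rm tr}e_j=\sqrt{\lambda_j}\,\mathbf z_j$ with $\mathbf z_j\in\mathbb R^\nu$, so that $\hat Q_{jj}=\lambda_j\|\mathbf z_j\|^2/\nu$. The nonzero eigenvalues of $\hat Q$ are $\mu_1\ge\dots\ge\mu_\nu$. The cited facts F1–F4 are stated in Section E. Failure probabilities of the form $O(\delta)$ are reduced to $\delta$ by rescaling $\delta$.

## B Proof of Proposition 1

The validation residual of task $m$ is $S_m(y_m-X_m\theta)$. The matrix $X$ has full row rank almost surely, so the minimizers of $\mathcal L$ are the solutions of $UX\theta=Uy$. This gives the formula for $\hat\theta$.

Next, $\mathcal A(\theta,\mathcal D^{\rm tr})-\theta_m^\star=H(\theta-\theta_m^\star)+\Gamma\epsilon^{\rm tr}$. By independence,
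$$\mathcal R(\theta)=\|\theta-\bar\theta\|_W^2+\sigma^2a+(R^2/d)\operatorname{Tr}W .$$

Finally, apply a diagonal sign matrix $E$ to all inputs of one task. This preserves their law and $K$, and it maps $(H,\Gamma,g)$ to $(EHE,E\Gamma,Eg)$. Hence $W$ is diagonal. ∎

The same symmetry has two further consequences. The matrix $\mathbb E[HQ_mH1_\Omega]$ is diagonal. Also, given their absolute values, the coordinates of $g$ have independent uniform signs.

We record three more facts. First, the squared singular values of $\Gamma$ are $(1-h(\mu_i))^2/(\nu\mu_i)$. Both methods satisfy $1-h(\mu)\le\min(1,2\tau\mu)$. Therefore
$$
\|\Gamma\|^2\le\|K^{-1}\|\ \text{ for every filter},\qquad \|\Gamma\|^2\le\tau\ \text{ for MAML and iMAML}.\tag{1}
$$
Second, for a unit vector $v$, Jensen's inequality gives
$$
v^\top Hv\ge e^{-2\tau v^\top\hat Qv}\ \text{ for both methods},\qquad
v^\top Hv\ge\frac{\gamma}{\gamma+v^\top\hat Qv}\ \text{ for iMAML}.\tag{2}
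$$
Third, $\|U_mX_mv\|$ is the distance from $X_mv$ to $\ker S_m=\{(r,X_m^{\rm va}\Gamma_mr):r\in\mathbb R^\nu\}$. The inner product of $X_mv$ with the normalized first row of $S_m$ is $g_m^\top v$. Therefore
$$
(g_m^\top v)^2\le\|U_mX_mv\|^2=\min_r\ \|X_m^{\rm tr}v-r\|^2+\|X_m^{\rm va}(v-\Gamma_mr)\|^2.\tag{3}
$$

## C Proof of Theorem 1

### C.1 Proof of Lemma 1

Condition on the tasks. The mean of $X_{\rm tail}X_{\rm tail}^\top$ is diagonal, with entries in $[T/\rho,\rho T]$. For a unit vector $v\in\mathbb R^{MN}$, we have $\|X_{\rm tail}^\top v\|^2=\sum_{j>k}\lambda_j\xi_j^2$ with independent sub-Gaussian $\xi_j$.

Apply F3 on a $1/4$-net of size $9^{MN}$. With probability at least $1-2e^{-M}$, the deviation from the mean has operator norm at most
$$C\big(\sqrt{M\lambda_{k+1}T}+M\lambda_{k+1}\big)\le2CT/\sqrt{C_0}.$$
This is below $T/(2\rho)$ when $C_0$ is large. The bound on the head follows from the matrix bound in F3.

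Write $y=X\bar\theta+\xi$. Given $X$, the vector $\xi$ is centered, with covariance $\sigma^2I+(R^2/d)\operatorname{diag}[X_mX_m^\top]$. On $\mathcal G_1$ we have $\|X\|^2\lesssim M+T\lesssim d$, so this covariance is at most $Cs^2I$.

Let $G=UX_{\rm tail}X_{\rm tail}^\top U^\top\asymp TI$ and $A=BB^\top+G$. Then
$$\hat\theta-\bar\theta=-\Pi\bar\theta+(UX)^\top A^{-1}U\xi .$$
The bound for $j>k$ follows from $\|A^{-1}\|\lesssim1/T$. Since $T\|\bar\theta\|^2\le s^2$, we also get
$$\sum_j\Delta_j\le\|\bar\theta\|^2+Cs^2\operatorname{Tr}A^{-1}\lesssim s^2M/T .$$

For the head, put $J=B^\top G^{-1}B$ and $P=(I+J)^{-1}$. Then $B^\top A^{-1}=PB^\top G^{-1}$, and so
$$
B^\top A^{-2}B\asymp T^{-1}PJP\preceq T^{-1}P\asymp(TI+B^\top B)^{-1}.\tag{4}
$$
This bounds the variance. The head block of $\Pi$ is $I-PJ=P$. Hence $(\Pi\bar\theta)_j^2\le P_{jj}\|\bar\theta\|^2\le s^2P_{jj}/T$, and (4) bounds the bias as well. ∎

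### C.2 Proof of Lemma 2

We begin with three statements about one task, whose first validation input is $x$.

**(i) With probability at least $0.9$, $\|\Gamma^\top x\|\le C$.**

We have $\|\Gamma^\top x\|\le\|\beta\|$, where $\beta=K^{-1}X^{\rm tr}x$ contains the coefficients of the projection of $x$ onto the span of the training inputs. Let $K^{(i)}$ be the Gram matrix with the $i$-th input replaced by $x$. Using the projection of $x$ instead would give the Gram determinant $\beta_i^2\det K$. Hence $\beta_i^2\le\det K^{(i)}/\det K$.

Given the task, these two determinants have the same law. Apply Markov's inequality to the numerators and F2 to the denominator.

**(ii) For $j\in{\rm mid}$, with probability at least $0.9$, $H_{jj}\ge c$.**

If $j\le\nu$, then we are in case (b) or (c) and $\tau\lambda_j\le1$. The claim follows from (2) and Markov's inequality for $\|\mathbf z_j\|^2$.

If $j>\nu$, then $h\ge0$ and $h(0)=1$ give
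$$H_{jj}\ge1-\lambda_j\mathbf z_j^\top K^{-1}\mathbf z_j=\det K_{-j}/\det K,$$
where $K_{-j}$ omits feature $j$. By the Cauchy–Binet formula, the mean of $\det K$ given the task is $\asymp\sum_{|I|=\nu}\prod_{i\in I}\lambda_i$. The same holds for $\det K_{-j}$, with the sum restricted to $I\not\ni j$.

Every $I\ni j$ omits some $i\le\nu$. Replacing $j$ by the smallest such $i$ does not decrease the product, and this map is at most $\nu$-to-one. So the two means are comparable. Apply F2 to the numerator and Markov's inequality to the denominator.

**(iii) Given the task and $X^{\rm tr}$, with probability at least $0.9$, $(x^\top He_j)^2\ge c\lambda_jH_{jj}^2$.**

This follows from F2, because the conditional mean is $\|He_j\|_{Q_m}^2\ge\lambda_jH_{jj}^2/\rho$.

We now use the small-ball method [18]. By (i)–(iii), $\mathbb P(g_j^2\ge c\lambda_j)\ge0.7$ for every $j\in{\rm mid}$. Fix $v$ supported on the head with $v_{\rm mid}\ne0$. The average of the indicators of these events, weighted by $\lambda_jv_j^2$, lies in $[0,1]$ and has mean at least $0.7$. It is therefore at least $1/2$ with probability at least $0.4$.

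Given the $|g_j|$, the Paley–Zygmund inequality for random signs gives $(g^\top v)^2\ge\frac12\sum_jg_j^2v_j^2$ with probability at least $1/12$. Hence
$$\mathbb P\big((g^\top v)^2\ge c\|v_{\rm mid}\|_Q^2\big)\ge1/30 .$$

Apply F4 with $k\le M/C_0$. With probability at least $1-e^{-cM}$, for all $v$ simultaneously, at least $M/60$ tasks satisfy this inequality. By (3), $\|Bv\|^2\gtrsim M\|v_{\rm mid}\|_Q^2$.

On $\mathcal G_1$ it follows that $\|Bv_{\rm mid}\|^2\le\|Xv_{\rm mid}\|^2\lesssim\|Bv\|^2$. Using (3) again,
$$v_{\rm top}^\top\Sigma v_{\rm top}\le\|Bv_{\rm top}\|^2\le2\|Bv\|^2+2\|Bv_{\rm mid}\|^2\lesssim\|Bv\|^2.$$
Adding the two lower bounds on $\|Bv\|^2$ completes the proof. ∎

### C.3 Proof of Lemma 3

**A general bound.** Suppose that for each $j\in{\rm top}$ we have $\pi_j:=\mathbb P(|g_j|\ge\beta_j)\ge8\nu^2/(\delta M)$, with $\beta_j>0$. We claim that with probability at least $1-\delta$,
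$$
\Sigma\succeq\frac1{4\nu}\min_j(M\pi_j\beta_j^2)\,I.\tag{5}
$$

Consider the matrix with rows $g_{m,\rm top}^\top$, and let $D_j$ be the distance from column $j$ to the span of the other columns. Let $n_j$ be the number of rows with $|g_{mj}|\ge\beta_j$. By Chebyshev's inequality, $n_j\ge M\pi_j/2$ except with probability $4/(M\pi_j)$.

Keep only these rows, and multiply each by $\beta_j/|g_{mj}|\le1$. This cannot increase the distance. Condition on the other columns and on all the $|g_{mj}|$. Column $j$ is now $\beta_j$ times a uniform sign vector. The squared projection of that sign vector onto the span of the other columns has mean at most $\nu$. So $D_j^2\ge\beta_j^2n_j/2$, except with probability $2\nu/n_j$.

A union bound and $\|\Sigma^{-1}\|\le\operatorname{Tr}\Sigma^{-1}=\sum_jD_j^{-2}$ prove (5).

**iMAML.** For $j\in{\rm top}$ we have $\lambda_j>\gamma$, so (2) gives $H_{jj}\gtrsim\gamma/\lambda_j$ with probability at least $0.9$. By (i) and (iii), $g_j^2\gtrsim\gamma^2/\lambda_j\ge\gamma^2$ with probability at least $0.7$. Apply (5).

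**MAML.** We may assume that ${\rm top}$ is nonempty, so $\tau>1$. Let $b=b(\delta)\ge1$ be large, and put
$$\eta=(b/M)^{2/\nu}\le1,\qquad\eta_j=\min(1,\eta/\lambda_j)\ge\eta .$$
By F1, the event $\|\mathbf z_j\|^2\le\eta_j$ has probability $\gtrsim\eta_j^{\nu/2}$. On it $\hat Q_{jj}\le\eta$, so $H_{jj}\ge e^{-2\tau\eta}$ by (2).

Given the task and $X^{\rm tr}$, (1) and Markov's inequality give $1+\|\Gamma^\top x\|^2\lesssim\tau$ with probability at least $0.9$. Together with (iii), this lets us take
$$\beta_j^2=c\lambda_je^{-4\tau\eta}/\tau,\qquad\pi_j\gtrsim\eta_j^{\nu/2}\ge b/M .$$
The hypothesis of (5) holds when $b$ is large enough.

If $\lambda_j\ge\eta$, then $M\eta_j^{\nu/2}\lambda_j=b\lambda_j^{1-\nu/2}\ge1$. Otherwise $M\eta_j^{\nu/2}\lambda_j=M\lambda_j\ge M/\tau$. So (5) gives the claim with $C_\delta=4b^{2/\nu}$. ∎

### C.4 Proof of Lemma 4

We use the exchangeability of leverage scores, as in [19]. Let $D=(\phi I+\Sigma)^{-1}$. Draw a new task, and put $f=(Hx)_{\rm top}$ and $q=f^\top Df$. Since $\mathbb E[ff^\top1_\Omega]$ is diagonal, the quantity to be bounded is $\mathbb E[q1_\Omega]$.

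By the Sherman–Morrison formula, the leverage of the new task among all $M+1$ tasks is
$$
\ell=g_{\rm top}^\top\big(\phi I+\Sigma+g_{\rm top}g_{\rm top}^\top\big)^{-1}g_{\rm top}=\frac{q}{1+\|\Gamma^\top x\|^2+q}.
$$
The $M+1$ leverages are exchangeable and sum to at most $\nu$. Hence $\mathbb E\ell\le\nu/(M+1)$.

Let $\mathbb E_x$ average over the new validation input only, and put $\bar q=\mathbb E_xq$. Since $\|H\|\le1$, we have $\bar q\le\rho\nu/\phi$. On $\Omega$, we also have $\mathbb E_x\|\Gamma^\top x\|^2\lesssim\Psi$.

By F2 and Markov's inequality, on $\Omega$ both $q\ge c\bar q$ and $\|\Gamma^\top x\|^2\lesssim\Psi$ hold with conditional probability at least $0.8$. Since $\ell$ is increasing in $q$,
$$\mathbb E_x\ell\gtrsim\frac{\bar q\,1_\Omega}{\Psi+1/\phi}.$$
Taking expectations completes the proof. ∎

### C.5 Proof of Lemma 5

Let $Y=\operatorname{Tr}(\Gamma^\top Q_m\Gamma)$. Then $\mathbb EY\le a$, and $Y\lesssim M$ on $\Omega$. From $He_j=e_j-\sqrt{\lambda_j}\,\Gamma\mathbf z_j$ we get
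$$\|He_j\|_{Q_m}^2\le2\lambda_j\big(\rho+Y\|\mathbf z_j\|^2\big).$$

Put $\Xi=\sum_jc_j\|\mathbf z_j\|^2$ and $\Xi_0=C(\sum_jc_j+\log M\max_jc_j)$. Integrating the tail bound in F3 gives $\mathbb E(\Xi-\Xi_0)_+\lesssim\max_jc_j/M$. Therefore
$$\mathbb E[Y\Xi1_\Omega]\le a\,\Xi_0+CM\,\mathbb E(\Xi-\Xi_0)_+\lesssim a\,\Xi_0 .$$
Since $a\ge1$, the lemma follows. ∎

### C.6 Combining the lemmas

In case (a), set $\phi=T$. In cases (b) and (c), take $\phi$ from Lemma 3, and note that $\tau\le\Psi\le M$. In every case $1/\phi\lesssim\Psi$.

Let $\mathcal G$ be the intersection of the events in Lemmas 1 and 2 and, in cases (b) and (c), the event in Lemma 3. It is determined by $X$ and has probability $1-O(\delta)$. On $\mathcal G$ we have $TI+\Sigma\succeq\frac12(\phi I+\Sigma)$, and so
$$
(TI+B^\top B)^{-1}\preceq C\operatorname{diag}\big((\phi I+\Sigma)^{-1},\ (MQ_{\rm mid})^{-1}\big).
$$
Put $V_j=\mathbb E[\Delta_j1_{\mathcal G}]$, so that $\mathbb E[\mathcal E1_{\mathcal G}]=\sum_jw_jV_j$. We bound this sum in three parts.

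**Top coordinates.** Lemmas 1 and 4 give $\sum_{j\in\rm top}w_j'V_j\lesssim s^2\Psi/M$.

**Other coordinates.** Put $c_j=\lambda_jV_j$ for $j\notin{\rm top}$, and $c_j=0$ otherwise. For $j\in{\rm mid}$ we have $c_j\lesssim s^2/M$. For $j>k$,
$$c_j\lesssim\lambda_j\mathbb E(\Pi\bar\theta)_j^2+s^2M\lambda_j^2/T^2 .$$
In the tail $\lambda_j\le T/M$, and $T\|\Pi\bar\theta\|^2\le s^2$. Hence $\max_jc_j\lesssim s^2/M$ and $\sum_jc_j\lesssim s^2\big((k+1)/M+M/R_k\big)$. By Lemma 5,
$$\sum_{j\notin\rm top}w_j'V_j\lesssim as^2\Big(\frac{k+\log M}M+\frac M{R_k}\Big).$$

**The complement of $\Omega$.** In cases (b) and (c), $\mathbb P(\Omega)=1$ by (1). In case (a), the test task has the law of task 1, and $\|K_1^{-1}\|\lesssim1/T$ on $\mathcal G_1$. So (1) gives $\mathbb P(\Omega^c)\le4e^{-M}$. Since $\|He_j\|_{Q_m}^2\le\rho$,
$$\sum_j(w_j-w_j')V_j\lesssim e^{-M}s^2M/T\lesssim s^2\Psi/M .$$

Add the three bounds, apply Markov's inequality, and divide by $\mathcal R^\star\ge\sigma^2a\ge\sigma^2$. ∎

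## D Proofs of the Lower Bounds

In this section $k=p$ and $\tau>1$. Thus ${\rm top}$ is the whole head, and $B^\top B\succeq\Sigma$ by (3).

### D.1 Proof of Lemma 6

Given $X$, the vector $\hat\theta_{\rm head}$ is Gaussian with covariance $\sigma^2B^\top A^{-2}B$. On $\mathcal F$, the eigenvalues of $J$ are bounded below by a constant and above by $C\Lambda/T$. Hence $PJP\succeq c'(T/\Lambda)I$. By (4), each head coordinate has conditional variance $\gtrsim\sigma^2/\Lambda$.

A Gaussian variable lies within $\delta$ standard deviations of a given point with probability at most $\delta$. Apply this to $\hat\theta_j$, where $j\le p$ maximizes $w_j$, and use $\mathcal E\ge w_j(\hat\theta_j-\bar\theta_j)^2$. ∎

### D.2 Proof of Theorem 2

Take $C_*=\max(2t,\,C_\delta+2)$, with $C_\delta$ from Lemma 3.

**Optimal risk.** We have $\mu_1\ge\hat Q_{11}$, and hence $\sum_{i\ge2}\mu_i\le\operatorname{Tr}\hat Q-\hat Q_{11}$. The right side has mean $T$. From the singular values of $\Gamma$,
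$$a-1\le\mathbb E\|\Gamma\|_F^2\le\mathbb E\|\mathbf z_1\|^{-2}+4\tau^2T/\nu\lesssim1 .$$
The last step uses F1 with $\nu\ge3$, and $\tau^2T\le u^2e^{-2u}M^{4/\nu-2}\le1$.

**Test weight.** By (2) and F1,
$$w_1\ge\mathbb EH_{11}^2\ge e^{-4}\,\mathbb P(\hat Q_{11}\le1/\tau)\gtrsim\tau^{-\nu/2}=u^{-\nu/2}/M .$$

**Upper bound on $B^\top B$.** Let $\eta=tM^{-2/\nu}$. By F1, the event $\mathcal F_0$ that all $M$ tasks have $\hat Q_{11}\ge\eta$ has probability at least
$$(1-Ct^{\nu/2}/M)^M\ge e^{-2Ct^{\nu/2}}$$
for large $M$.

Consider a task with $\hat Q_{11}\ge\eta$. The top eigenvector of $\hat Q$ is $v=X^{{\rm tr}\top}v'/\sqrt{\nu\mu_1}$ for a unit vector $v'$. Hence $1-v_1^2\le\|X^{\rm tr}_{\rm tail}\|_F^2/(\nu\eta)$, and
$$\|He_1\|^2\le h(\mu_1)^2+1-v_1^2\le e^{-2tu}+\|X^{\rm tr}_{\rm tail}\|_F^2/(\nu\eta).$$
Taking $r=X^{\rm tr}e_1$ in (3) gives $\|U_mX_me_1\|\le\|X_m^{\rm va}H_me_1\|$. Therefore, for large $M$,
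$$\mathbb E[B^\top B\,1_{\mathcal F_0}]\le MN_{\rm va}\big(e^{-2tu}+T/\eta\big)\le2MN_{\rm va}e^{-2tu}.$$
By Markov's inequality, $B^\top B\le\Lambda:=2MN_{\rm va}e^{-2tu}/\delta$ on $\mathcal F_0$, outside a set of probability $\delta$.

**Lower bound on $B^\top B$.** Since $\tau\le uM$, Lemma 3 shows that with probability at least $1-\delta$,
$$B^\top B\ge c\,u^{-2}M^{-1}e^{-C_\delta u}\ge T$$
for large $M$.

**Conclusion.** By Lemma 6, with probability at least $\mathbb P(\mathcal F_0)-O(\delta)$,
$$\mathcal E\gtrsim\delta^3\sigma^2M^{-2}u^{-\nu/2}e^{2tu}.$$
Finally, $u^{-\nu/2}e^{tu}$ is bounded below on $u\ge1$ by a positive constant depending on $t$ and $\nu$. ∎

### D.3 Proof of Theorem 3

Let $Z=X^{\rm tr}_{\rm head}\in\mathbb R^{\nu\times(\nu-1)}$, and let $\zeta$ be the smallest eigenvalue of $Z^\top Z$. Let $D_j$ be the distance from column $j$ of $Z$ to the span of the others. It is the norm of a projection of that column onto an independent two-dimensional subspace. Since $\zeta\le D_1^2$ and $\zeta^{-1}\le\sum_jD_j^{-2}$, F1 gives
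$$
\mathbb P(\zeta\le x)\asymp x\qquad(0<x\le1).\tag{6}
$$
Note also that $T\le M\gamma^2\le\gamma$.

**Optimal risk.** We have $\Gamma\Gamma^\top=\hat Q(\hat Q+\gamma I)^{-2}/\nu\preceq H/(\nu\gamma)$. The matrix $G_0=X^{\rm tr}_{\rm tail}X^{{\rm tr}\top}_{\rm tail}+\nu\gamma I$ is independent of $Z$, and $\mathbb E\|G_0\|\le2\nu\gamma$. The head block of $H$ satisfies
$$H_{\rm head}=(I+Z^\top G_0^{-1}Z)^{-1}\preceq\frac{\|G_0\|}{\gamma+\zeta}\,I .$$
By (6),
$$a-1\le\frac{\mathbb E\operatorname{Tr}H_{\rm head}+T}{\nu\gamma}\lesssim1+\mathbb E\frac1{\gamma+\zeta}\lesssim\log(1/\gamma).$$

**Test weight.** Apply (2) to the bottom eigenvector of $Z^\top Z$, padded with zeros. This gives $\|H_{\rm head}\|\ge1/2$ whenever $\zeta\le\gamma$. By (6), $\sum_{j\le p}w_j\ge\mathbb E\|H_{\rm head}\|_F^2\gtrsim\gamma$.

**Bounds on $B^\top B$.** For a unit vector $v$ supported on the head, let $\beta=Z(Z^\top Z)^{-1}v_{\rm head}$, so that $\|\beta\|^2\le1/\zeta$. Take $r=(K+\nu\gamma I)\beta$ in (3). Then
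$$v-\Gamma r=\big(0,\,-X^{{\rm tr}\top}_{\rm tail}\beta\big),\qquad X^{\rm tr}v-r=X^{\rm tr}(v-\Gamma r)-\nu\gamma\beta .$$
On $\mathcal G_1$ this yields
$$\|U_mX_mv\|\le\big(\|X_{m,\rm tail}\|^2+\nu\gamma\big)\|\beta\|\lesssim\gamma/\sqrt{\zeta_m}.$$

By (6), all $\zeta_m\ge M^{-2}$ except with probability $O(1/M)$, and $\mathbb E[\zeta^{-1}1_{\zeta\ge M^{-2}}]\lesssim\log M$. So with probability $1-O(\delta)$,
$$B^\top B\preceq\Lambda I,\qquad\Lambda=C\gamma^2M\log M/\delta .$$
Lemma 3 gives $B^\top B\succeq cM\gamma^2I\succeq cTI$ with probability at least $1-\delta$. Lemma 6 now completes the proof. ∎

### D.4 Proof of Corollary 1

For the positive claims, apply Theorem 1 with $k=k^*$. It suffices to show that $\Psi=o(M)$ for each fixed $\delta$. This is immediate in parts 2 and 3. In part 1, $\tau=o(M^{2/\nu}\log M)$ gives $\Psi\le M^{2/\nu+o(1)}=o(M)$.

**Negative claims in part 1.** Use Example 1 with uniform coordinates, $p=1$ and $T=M^{-2}e^{-u^2}$. Here $\|\hat Q\|\le3\operatorname{Tr}Q\le6$, so every $\alpha\le1/12$ satisfies $\alpha\|\hat Q\|\le1/2$. When $u\to\infty$, this $T$ eventually meets the hypothesis of Theorem 2 for each fixed $(t,\delta)$.

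If $\tau$ is not $o(M^{2/\nu}\log M)$, then $u\ge\varepsilon\log M$ along a subsequence, for some $\varepsilon>0$. Take $t=3/\varepsilon$ and $\delta=\frac12e^{-Ct^{\nu/2}}$. Along the subsequence, $\mathcal E/\mathcal R^\star\ge c_*M/C$ with probability at least $\delta$.

If $u/\log M\to\infty$, then $M^{-2}e^{tu}\to\infty$ for every fixed $t>0$. Taking $t$ and $\delta$ arbitrarily small gives divergence in probability.

**Negative claims in parts 2 and 3.** With $T=M\gamma^2$, Theorem 3 gives
$$\frac{\mathcal E}{\mathcal R^\star}\ge\frac{c_\delta}{\gamma M\log M\,\log(1/\gamma)}$$
with probability at least $1-\delta$. The right side diverges when $\gamma M\log^2M\to0$. The choice $\gamma=1/(M\log^{5/2}M)$ gives $T=1/(M\log^5M)$. ∎

## E Auxiliary Lemmas

**F1 (Small balls; from [20, Theorem 5.14]).** Let $z\in\mathbb R^n$, with $n\le N$, be centered and log-concave with covariance between $I/\rho$ and $\rho I$. Its density is at most $C$ everywhere, and at least $c$ on the ball of radius $c$ about the origin. Hence $\mathbb P(\|z\|^2\le x)\lesssim x^{n/2}$ for all $x>0$, and $\mathbb P(\|z\|^2\le x)\gtrsim x^{n/2}$ for $x\le1$. We also use that projections of log-concave vectors are log-concave.

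**F2 (Carbery–Wright [21, Theorem 8]).** Let $f$ be a nonzero polynomial of degree at most $n$ in a log-concave random vector of any dimension. Then $\mathbb P(|f|\le\varepsilon\,\mathbb E|f|)\le Cn\,\varepsilon^{1/n}$, where $C$ is absolute.

**F3 (Concentration [22, Theorems 2.8.2 and 4.4.5]).** Let $\xi_j$ be independent with bounded sub-Gaussian norms, and let $c_j\ge0$. With probability at least $1-2e^{-t}$,
$$\Big|\sum_jc_j(\xi_j^2-\mathbb E\xi_j^2)\Big|\lesssim\Big(t\sum_jc_j^2\Big)^{1/2}+t\max_jc_j .$$
An $n\times k$ matrix with independent centered entries of this kind has operator norm $\lesssim\sqrt n+\sqrt k+\sqrt t$ with the same probability.

**F4 (Uniform frequencies [22, Theorem 8.3.23], with the bounded differences inequality).** For $k\ge1$, the sets $\{g\in\mathbb R^k:|g^\top v|\ge b\}$ are unions of two half-spaces, so they form a class of VC dimension $O(k)$. For $M$ i.i.d. samples, with probability at least $1-e^{-2M\varepsilon^2}$, every such set has empirical frequency within $C\sqrt{k/M}+\varepsilon$ of its probability.
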